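# An Equivalence Theorem for Learning under Non-Interacting Incompleteness Processes with Arbitrary Dependence between Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learned from an incomplete sample when the processes responsible for the incompleteness are neither independent nor identically distributed (IID) across units. The complete sample consists of $n$ IID units with a strictly positive law on a finite product space. Any number of unknown processes act on it. Each inspects some of the columns, for all the units at once. The processes may share randomness, but they do not see one another's decisions. We prove that a random subsample of $m$ incomplete units is within total variation $O(\sqrt{m/n})$ of a mixture of IID models, in which the processes act unit by unit and have one hidden common cause. This order cannot be improved. Dependence between units therefore costs only a constant factor in sample size, which depends on the sizes of the spaces and on the smallest probability of a unit. We also determine the missingness graphs for which the equivalence survives when processes do see one another's decisions. Finally, we derive a refinement of the conservative inference rule of Zaffalon and Miranda. It is reliable with high probability against all the non-interacting processes above, and it can learn parameters that their rule leaves indeterminate at every sample size.

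## 1. Introduction

We want to learn the law $\theta$ of a vector of variables from a sample in which some entries are missing or coarsened. The answer depends on what we assume about the *incompleteness processes* (IPs) that stand between the sample and our observation of it.

Take a hospital table with columns for smoking, lung cancer and bronchitis. An interviewer supplies the first column and a cancer registry the second. The interviewer may withhold answers that look unusual next to those of the other patients. The registry may suppress entries once it has seen how many cases there are. Both may react to the same budget cuts. Neither of them sees the other's records, and we know little else about how they behave.

Most of the theory of missing data would treat these processes as IID across patients. Zaffalon and Miranda (2009, Sections 5.2.2 and 5.3.2) argue that this is untenable, even when it is reasonable for the complete data. Their *conservative inference rule* (CIR) avoids the assumption. It has two non-interacting IPs, one unknown and one that coarsens at random (CAR), and it considers every completion of what the unknown IP has hidden. They close by asking for stronger rules, and expect that new assumptions will be needed.

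This leaves a basic question open. If we give up IID for the IPs, and keep only our knowledge of which variables each IP can see, how much statistical information do we lose?

It is easy to check that any single unit behaves as it would under some IID process. The difficulty is that we observe only one table. The IPs might produce frequencies that no IID process can produce in some tables, and compensate in others. Agents who cannot communicate are known to be capable of coordinating across rounds of a repeated game in unexpected ways (Raz, 2011).

For finite spaces and strictly positive $\theta$, we obtain the following answers.

- Non-interacting IPs with arbitrary dependence between units are equivalent to IID ones with a hidden common cause, up to a constant factor in sample size (Theorem 1). This holds for every inference problem at once, for any number of IPs, and however the sets of variables they see overlap.
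- CIR can be strengthened with no new assumption on the unknown IP, if we accept a small probability of error (Theorem 2). In the model of CIR itself, the new rule can converge to the true value while the CIR interval keeps a fixed width (Proposition 2).
- When missingness processes may also see one another's decisions, the equivalence holds in general exactly when each of them already sees all the variables on which those decisions are based (Theorem 3).

The paper has two parts. The first, Sections 2–4, gives the model, the results and their applications. The second is technical: Section 5 derives the equivalence theorem, and the appendices contain the remaining proofs.

## 2. The Basic Setting

### 2.1 The Domain

A *unit* is a vector $Y=(Y^1,\dots,Y^d)$ with values in the finite set $\mathcal Y=\mathcal Y^1\times\dots\times\mathcal Y^d$. Put $t_s:=|\mathcal Y^s|$ and $T:=|\mathcal Y|\ge2$. The complete sample is $\mathbf Y=(Y_1,\dots,Y_n)$, and its *column* $s$ is $(Y^s_1,\dots,Y^s_n)$. We assume that

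$$Y_1,\dots,Y_n\text{ are IID with law }\theta,\tag{D1}$$

$$\theta(y)\ge\tau>0\ \text{ for all }y\in\mathcal Y.\tag{D2}$$

For laws on a finite set, $\|p-q\|$ is the $\ell^1$ distance, $d_{TV}$ is half of it, and $H^2(p,q):=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The Hellinger distance $H$ is a metric and does not increase when a channel is applied to both laws. It satisfies

$$\|p-q\|\le2H(p,q),\qquad d_{TV}(p^{\otimes m},q^{\otimes m})\le\sqrt m\,H(p,q).\tag{1}$$

### 2.2 The Incompleteness Processes

There are $k$ processes. Process $j$ has a *view* $S_j\subseteq\{1,\dots,d\}$ and a finite set of *actions* $\mathcal A^j$. It chooses an action $A_i^j$ for every unit $i$. Write $A_i:=(A_i^1,\dots,A_i^k)\in\mathcal A$. A fixed channel $\kappa$ turns $(Y_i,A_i)$ into an observation $W_i$ in a finite set $\mathcal W$.

**Definition 1** *The overall process is* admissible *if there is a random seed $\Lambda$, independent of $\mathbf Y$, such that:*

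*(IP1) for each $j$, the vector $(A_1^j,\dots,A_n^j)$ is a function of $\Lambda$ and of the columns in $S_j$;*

*(IP2) given $\Lambda$ and $\mathbf Y$, the observations $W_i$ are independent, with laws $\kappa(\cdot\,|Y_i,A_i)$.*

The functions in (IP1) are arbitrary. They may depend on $n$ and $\theta$, and the action on one unit may depend on all the other units, earlier or later.

**Example 1** For a missingness process the actions are 'show' and 'hide'. In a missingness graph (Mohan, Pearl, & Tian, 2013) whose indicators have only complete-data variables as parents, the view of an indicator is its set of parents.

The model of CIR has a unit $(\bar Y,\hat Y)$ and two processes. The unknown IP sees $\bar Y$. Its actions are the selections of the multi-valued map that lists the possible observations of each value of $\bar Y$. A CAR IP that acts unit by unit, with unknown and varying coefficients, has an empty view. Its actions are the vertices of the polytope of CAR mechanisms, and $\kappa$ carries out the chosen one. ◇

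### 2.3 IID Processes

**Definition 2** *A* unit rule *is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ in which $\sigma_j$ assigns an action in $\mathcal A^j$ to each value of the variables in $S_j$. An* IID process *draws a unit rule for each unit, independently and from a fixed distribution $\pi$, and applies it to that unit.*

An IID process is admissible, and acts on each unit through the kernel

$$Q(w|y)=\sum_\sigma\pi(\sigma)\,\kappa(w|y,\sigma(y)).$$

Let $\mathcal Q$ be the polytope of these kernels. We write $\theta\otimes Q$ for the joint law of $(Y,W)$ and $\theta Q$ for the law of $W$, and we put

$$\mathcal M(\theta):=\{\theta Q:Q\in\mathcal Q\}.$$

The random unit rule is a hidden common cause of the $k$ actions. It cannot be left out, because processes that merely drift over time already produce such mixtures.

## 3. The Equivalence Theorem

Let $\hat q$ be the empirical law of $W_1,\dots,W_n$. For $m\le n$, let $P_m$ be the law of $m$ observations drawn from them at random without replacement.

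**Theorem 1 (Equivalence theorem)** *Assume (D1) and (D2). There is a constant $C$, depending only on $\tau$ and the sizes of the spaces, such that for every $n$ and every admissible process:*

*(i) $\displaystyle E\min_{q\in\mathcal M(\theta)}H^2(\hat q,q)\le C/n$;*

*(ii) for every $m\le n$ there is a probability $\nu$ on $\mathcal M(\theta)$ with*

$$d_{TV}\Big(P_m,\int q^{\otimes m}\,d\nu(q)\Big)\le\sqrt{Cm/n}.$$

The proof, in Section 5, gives $C$ explicitly. The order in (ii) is exact, as we show in Appendix A.

**Proposition 1** *There is an absolute constant $c>0$ with the following property. For two uniform binary variables, one missingness process and all odd $3\le m\le n$, some admissible process has $P_m$ at total variation distance at least $c\sqrt{m/n}$ from every mixture $\int q^{\otimes m}d\nu(q)$ over $\mathcal M(\theta)$.*

### 3.1 Significance of the Theorem

The mixture in (ii) involves only the true $\theta$. Any guarantee that holds for all IID processes therefore carries over.

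**Corollary 1** *Let $\mathcal T$ be a set of laws that satisfy (D2) with a common $\tau$, and let $0<\epsilon\le1$. Suppose that a procedure based on $m$ observations errs with probability at most $\alpha$ for every $\theta\in\mathcal T$ and every IID process. Apply it to a random subsample of $m$ out of $n\ge\max\{m,Cm/\epsilon^2\}$ observations. Then it errs with probability at most $\alpha+\epsilon$ for every $\theta\in\mathcal T$ and every admissible process.*

The procedure may be a test, an estimator, a confidence set or a learning algorithm. Conversely, a guarantee for admissible processes includes the IID ones. So the two models have the same sample complexity for inference about $\theta$, up to a constant factor and the slack $\epsilon$. This says nothing about future incomplete observations produced by a different IP, and the warning of Zaffalon and Miranda about those remains in force.

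The theorem preserves every constraint that defines $\mathcal M(\theta)$, including those that are not conditional independences.

**Example 2** Let two binary variables each have a missingness process that sees only its own column. Let $q$ give probability $1/8$ to each of $(0,0),(0,1),(1,0),(1,?),(?,1)$, and $3/8$ to $(?,?)$.

This law arises from the uniform $\theta$ as follows. On $(1,1)$, a fair coin selects the one variable to be shown. On the other values, a fair coin decides whether both or neither are shown. Each variable is then shown with probability $1/2$ whatever the unit, so neither indicator depends on the other variable.

Yet $q\notin\mathcal M(\theta)$. Some unit rule of positive weight would have to show both variables on $(0,0)$. Since $(0,?)$ and $(?,0)$ never occur, that rule also shows the value 1 of each variable. Then $(1,1)$ would be observed, and it is not. By Theorem 1, in large samples no admissible process is likely to bring $\hat q$ close to $q$. The construction is that of Popescu and Rohrlich (1994), and the argument is that of Hardy (1993). ◇

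### 3.2 Originality of the Theorem

The closest result we know is due to Blanc and Valiant (2024). They show that subsampling reduces *one* adversary who sees the whole sample to an IID one, using $n$ of order $m^4$. Their theorem covers large domains and needs no positivity, so ours does not contain it. However, it does not preserve the separation between several adversaries. Merging our processes into one would enlarge $\mathcal M(\theta)$ and lose constraints such as that of Example 2.

Epstein, Kaido and Seo (2016) and Li and Henry (2022) treat a single unrestricted selection mechanism in incomplete econometric models. Srinivasan et al. (2023) study identification when missingness depends on other units, working with independent blocks of bounded size. In our setting the whole sample is one block.

Admissible processes are formally the players of a game repeated in parallel (Raz, 1998). Exponential decay of the probability of winning *every* round is known for games with full support (Dinur, Harsha, Venkat, & Yuen, 2017). It is now known for all games, by a theorem of Gemini expounded by Mittal (2026). For the *frequency* of wins, the two-player bound of Rao (2011) has an exponent of roughly cubic order in the deviation. A subsample of linear size requires more: an exponent that is quadratic and scaled by the observed variation, with no logarithmic loss. Proposition 3 supplies this under (D2).

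Several tools in the proof are borrowed. Copying columns and applying Jensen's inequality is the method of Sidorenko (1993). It was used for repeated games by Hązła, Holenstein and Rao (2016), Braverman and Minzer (2026) and Mittal (2026), and it resembles the inflation technique of Wolfe, Spekkens and Fritz (2019). Splitting off a uniform part of $\theta$ follows Feige and Verbitsky (2002). The step we add is that the units on which the copies display a complete unit rule form, for each copy, an independent thinning of the sample with known probabilities.

## 4. Applications

### 4.1 A Rule Stronger than CIR

Fix a Dirichlet prior for $\theta$. For a continuous function $g$ of $\theta$, let $P(g|\mathbf y)$ be its posterior expectation given a complete sample $\mathbf y$.

We call $\mathbf y$ a *completion* of the observed sample $\mathbf w$ if, for each $i$, some action $a$ has $\kappa(w_i|y_i,a)>0$. Let $\hat p_{\mathbf y}$ be the empirical law of the pairs $(y_i,w_i)$, and $\hat\theta_{\mathbf y}$ that of the $y_i$.

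**Definition 3** *For $r>0$, a completion $\mathbf y$ is* $r$-plausible *if*

$$\min_{Q\in\mathcal Q}\|\hat p_{\mathbf y}-\hat\theta_{\mathbf y}\otimes Q\|\le r.$$

*We let $\underline R_r(g|\mathbf w)$ and $\overline R_r(g|\mathbf w)$ be the minimum and the maximum of $P(g|\mathbf y)$ over the $r$-plausible completions, or over all the completions if none is $r$-plausible.*

For $r=2$ every completion is plausible. If the CAR variables are completely observed, we then recover CIR, and smaller values of $r$ give subintervals of the CIR interval. Discarding models that fit the data badly is an established idea in imprecise probability (see Cattaneo, 2014). The point here is to know which completions can be discarded safely when the IPs are arbitrary.

For a law $q$ on $\mathcal W$, let $I(q):=\{\theta':q\in\mathcal M(\theta')\}$. This is the sharp identification region, in the sense of Manski (2003), of the IID model.

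**Theorem 2** *Assume (D1) and (D2).*

*(i) There is a constant $C'$, depending only on $\tau$ and the sizes of the spaces, such that under every admissible process the true sample is $r$-plausible with probability at least $1-C'/(nr^2)$. In that event,*

$$\underline R_r(g|\mathbf W)\le P(g|\mathbf Y)\le\overline R_r(g|\mathbf W)\quad\text{for all }g.$$

*(ii) Let $r_n\to0$ and $nr_n^2\to\infty$. Under an IID process with observed law $q$, the bounds $\underline R_{r_n}(g|\mathbf W)$ and $\overline R_{r_n}(g|\mathbf W)$ converge in probability to the minimum and the maximum of $g$ over $I(q)$.*

No asymptotically reliable rule can exclude a positive law $\theta'\in I(q)$, since $\theta'$ with a suitable IID process yields exactly the same distribution of observations. Thus the rule is protected against all admissible processes, and in the limit it loses nothing by this protection when the process happens to be IID.

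There is a price. As a lower envelope, $\underline R_r$ is separately coherent. But CIR is the most informative rule that is coherent with its joint model (Zaffalon & Miranda, 2009, Lemma 2), so any strict improvement gives up that joint coherence. Part (i) is the guarantee we offer in its place.

### 4.2 Learning with One Complete Variable

Let the unit be $(Y^0,Y^1,\dots,Y^k)$. The variable $Y^0$ is always observed and is seen by no process. Each other variable has an unknown missingness process that sees only its own column. For $k=1$ this is the model of CIR, with $\hat Y=Y^0$.

Suppose that, for every $j\ge1$ and every $y^1,\dots,y^{j-1}$,

$$\text{the laws }\theta(Y^0=\cdot\,|\,y^1,\dots,y^j),\ y^j\in\mathcal Y^j,\text{ are linearly independent.}\tag{2}$$

This holds for almost every $\theta$ if $Y^0$ has at least as many values as each $Y^j$. Conditions of this type are familiar in the IID case (D'Haultfœuille, 2010; Li, Miao, Shpitser, & Tchetgen Tchetgen, 2023).

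**Proposition 2** *Assume (D1), (D2) and (2), and let $\eta>0$. There is a constant $c=c(\theta,\eta)$ such that, under every admissible process, the following holds with probability at least $1-C'/(nr^2)$. The true sample is $r$-plausible, and if each value of $(Y^1,\dots,Y^k)$ is observed in full in at least $\eta n$ units, then every $r$-plausible completion satisfies $\|\hat\theta_{\mathbf y}-\theta\|\le cr$.*

Taking $r$ to be a large multiple of $n^{-1/2}$, we get intervals of width $O(n^{-1/2})$ for Lipschitz $g$. In particular, one complete binary variable generically suffices to learn the joint law of any number of binary variables, provided that complete cases of every kind keep occurring. By contrast, the CIR interval for the probability of a value of $Y^1$ is asymptotically as wide as the fraction of missing entries in that column.

**Example 3** Let $Y^1$ be a fair bit, and let $Y^0$ agree with it with probability $0.8$. Suppose that, unknown to us, half of the values of $Y^1$ are hidden at random. For the probability of $Y^1=1$, CIR converges to $[1/4,3/4]$, whereas the rule of Definition 3 converges to $1/2$.

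The upper bound of CIR comes from setting every missing value to 1. In that completion, among the units with $Y^1=1$, the frequency of $Y^0=1$ is $0.8$ when $Y^1$ is shown and $0.5$ when it is hidden. A process that cannot see $Y^0$ achieves this only with exponentially small probability. CIR retains the completion because this probability is not zero. ◇

### 4.3 Processes that See One Another

Let process $j$ decide whether variable $j$ is shown, for $j\le k\le d$, and let the other variables always be shown. Add an acyclic set of arrows between the processes. An arrow $l\to j$ allows the decisions of $j$ to depend on the whole vector of decisions of $l$. Unit rules follow the same arrows within one unit, and $\mathcal M(\theta)$ is defined accordingly.

**Theorem 3** *If $S_l\subseteq S_j$ for every arrow $l\to j$, then Theorem 1 remains true. Otherwise, with binary variables, there are a positive law $\theta$ and a sequence of processes for which $\hat q$ converges in probability to a law outside $\mathcal M(\theta)$. Both parts of Theorem 1 then fail.*

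The reason for the failure is that the missingness of one unit can carry a message about another unit.

## 5. Derivation of the Equivalence Theorem

Write $X_i:=(Y_i,A_i)$, $\mathcal X:=\mathcal Y\times\mathcal A$ and $D:=|\mathcal X|$. Let $R$ be the number of unit rules, and put

$$\beta:=\tau\prod_{s=1}^d\frac{t_s!}{t_s^{t_s}}.$$

Let $\mathcal N$ be the convex hull of the laws of $(Y,\sigma(Y))$, where $Y\sim\theta$ and $\sigma$ is a unit rule. The image of $\mathcal N$ under $\kappa$ is $\mathcal M(\theta)$.

All our bounds are uniform in the process, so we may condition on the seed. From now on the actions are deterministic functions of the columns.

### 5.1 Copies of the Sample

By (D2) we can write $\theta=T\tau u+(1-T\tau)\theta'$, with $u$ uniform on $\mathcal Y$ and $\theta'$ a law. Independently for each $i$, declare unit $i$ *fresh* with probability $T\tau$, and otherwise draw a value for it from $\theta'$. Let $\Omega$ record these outcomes.

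Given $\Omega$, make $t_s$ copies $(Y_1^{s,b},\dots,Y_n^{s,b})$ of each column $s$, indexed by $b\in\mathcal Y^s$. At a unit that is not fresh, every copy takes the value recorded in $\Omega$. At fresh units, all the entries are independent and uniform.

For $\omega\in\mathcal Y$, let $\mathbf Y[\omega]$ be the sample whose column $s$ is copy $\omega_s$. Each of these $T$ samples has law $\theta^{\otimes n}$. Put $E_i:=1$ if unit $i$ is fresh and $b\mapsto Y_i^{s,b}$ is a permutation of $\mathcal Y^s$ for every $s$. Otherwise put $E_i:=0$.

**Lemma 1** *(a) For every $B\subseteq\mathcal Y^n$,*

$$P(\mathbf Y[\omega]\in B\text{ for all }\omega)\ge P(\mathbf Y\in B)^T.$$

*(b) For every $\omega$, the variables $E_i$ are independent given $\mathbf Y[\omega]$, and*

$$P(E_i=1\,|\,\mathbf Y[\omega])=\beta/\theta(Y_i[\omega]).$$

*Proof.* (a) Fix $o\in\mathcal Y$. Let $\Phi_s$ be the product of the indicators of $\mathbf Y[\omega]\in B$ over those $\omega$ that agree with $o$ in all coordinates after $s$. Then $E\Phi_0=P(\mathbf Y\in B)$, and $E\Phi_d$ is the left-hand side.

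Group the terms of $\Phi_s$ according to $\omega_s$. This gives $t_s$ factors, one of which is $\Phi_{s-1}$. They are IID given $\Omega$ and the copies of all the columns other than $s$. Jensen's inequality yields $E\Phi_s\ge(E\Phi_{s-1})^{t_s}$, and we iterate over $s$.

(b) The construction is independent across units, which gives the conditional independence. For each $y$,

$$P(E_i=1,\,Y_i[\omega]=y)=T\tau\cdot\frac1T\cdot\prod_s\frac{(t_s-1)!}{t_s^{t_s-1}}=\beta.$$

Now divide by $\theta(y)$. □

### 5.2 A Single Gamble

Call a gamble $f:\mathcal X\to\mathbb R$ *unfavourable* if its upper expectation over $\mathcal N$ is at most zero, that is, if

$$\sum_y\theta(y)f(y,\sigma(y))\le0\quad\text{for every unit rule }\sigma.\tag{3}$$

Put $S(f):=\sum_if(X_i)$ and $V(f):=\sum_if(X_i)^2$.

**Proposition 3** *For every unfavourable $f$ and every $x>0$,*

$$P\big(S(f)>\sqrt{xV(f)}\big)\le2\exp(-2\beta^2x/T).$$

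*Proof.* Let $B$ be the set of samples on which $S(f)>\sqrt{xV(f)}$, and let $p:=P(\mathbf Y\in B)$. We may assume $p>0$. Run the process on each sample $\mathbf Y[\omega]$, obtaining the pairs $X_i[\omega]$, and define

$$U[\omega]:=\sum_{i=1}^nE_i\,\theta(Y_i[\omega])\,f(X_i[\omega]).$$

Suppose that $E_i=1$. Then $\omega\mapsto Y_i[\omega]$ is a bijection of $\mathcal Y$ that acts separately on each coordinate. By (IP1), the action of process $j$ on unit i depends only on $(\omega_s)_{s\in S_j}$. It is therefore a function of the coordinates of $Y_i[\omega]$ in $S_j$. So there is a unit rule $\sigma$ with $X_i[\omega]=(Y_i[\omega],\sigma(Y_i[\omega]))$ for all $\omega$, and (3) gives

$$\sum_\omega\theta(Y_i[\omega])\,f(X_i[\omega])\le0.$$

Summing over the units with $E_i=1$ gives $\sum_\omega U[\omega]\le0$. Hence there is always some $\omega$ with $U[\omega]\le0$.

Now fix $\omega$ and condition on $\mathbf Y[\omega]$, which determines all the $X_i[\omega]$. By Lemma 1(b), $U[\omega]$ is a sum of independent terms with total mean $\beta S(f)$, where $S(f)$ is evaluated on $\mathbf Y[\omega]$. Its $i$-th term lies in an interval of length at most $|f(X_i[\omega])|$. If $\mathbf Y[\omega]\in B$, then $S(f)>0$ and $V(f)>0$, and Hoeffding's (1963) inequality gives

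$$P(U[\omega]\le0\,|\,\mathbf Y[\omega])\le\exp\big(-2\beta^2S(f)^2/V(f)\big)\le e^{-2\beta^2x}.$$

Combining these facts with Lemma 1(a),

$$p^T\le P(\mathbf Y[\omega]\in B\text{ for all }\omega)\le\sum_\omega P(\mathbf Y[\omega]\in B,\ U[\omega]\le0)\le Tp\,e^{-2\beta^2x}.$$

Divide by $p$, take the root of order $T-1$, and use $T\le2^{T-1}$. □

The copies in this proof need not have comparable values of $V(f)$. We therefore need no union bound over the possible sizes of $V(f)$, which would cost a factor growing with $n$.

### 5.3 All Gambles at Once

Define

$$\Delta:=\sup\{2S(f)-V(f):f\text{ unfavourable}\},\qquad M:=(R+D)^D.$$

The next lemma uses a sign-preserving decomposition in the manner of Rockafellar (1969).

**Lemma 2** *For every $x>0$, $P(\Delta>Dx)\le2M\exp(-2\beta^2x/T)$. Consequently,*

$$E\Delta\le\frac{DT}{2\beta^2}\,(1+\log2M).$$

*Proof.* The unfavourable gambles in a closed orthant of $\mathbb R^{\mathcal X}$ form a pointed polyhedral cone. Each of its extreme rays lies on a line cut out by $D-1$ hyperplanes, chosen among the $R$ hyperplanes in (3) and the $D$ coordinate hyperplanes. So, over all the orthants, there are at most $2(R+D)^{D-1}\le M$ such rays.

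By Proposition 3, outside an event of probability at most $2M\exp(-2\beta^2x/T)$, every gamble $f'$ on these rays satisfies $S(f')\le\sqrt{xV(f')}$.

By Carathéodory's theorem, any unfavourable $f$ is a sum of at most $D$ such gambles $f_l$, all in the same orthant. Their pointwise products are nonnegative, so $V(f)\ge\sum_lV(f_l)$. Outside the exceptional event,

$$2S(f)-V(f)\le\sum_l\big(2\sqrt{xV(f_l)}-V(f_l)\big)\le Dx.$$

Integrating the tail bound, truncated at 1, gives the expectation. □

Let $\hat\mu$ be the empirical law of $X_1,\dots,X_n$. The gamble constructed below is a variant of the Le Cam–Birgé test for convex sets of laws (see Birgé, 2013).

**Lemma 3** $\displaystyle\min_{\mu\in\mathcal N}H^2(\hat\mu,\mu)\le2\Delta/n$.

*Proof.* Let $\mu^*$ maximise $\sum_x\sqrt{\hat\mu(x)\mu(x)}$ over $\mathcal N$, and call the maximum $\rho$. Let $F$ be the support of $\hat\mu$.

The uniform mixture of the constant unit rules gives a strictly positive element of $\mathcal N$, so $\rho>0$. Moreover, $\mu^*$ is positive on $F$. Otherwise, a step of size $\epsilon$ towards that element would gain order $\sqrt\epsilon$ and lose only $O(\epsilon)$.

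Put $h:=\rho^{-1}\sqrt{\hat\mu/\mu^*}$ on $F$, and $h:=0$ elsewhere. The first-order condition at $\mu^*$ states that $\sum_x\mu(x)h(x)\le1$ for all $\mu\in\mathcal N$. Define $f:=1-1/h$ on $F$, and $f:=-1$ elsewhere. Since $f\le h-1$, the gamble $f$ is unfavourable. Direct calculation gives

$$S(f)/n=1-\rho^2,\qquad V(f)/n=1-2\rho^2+\rho^2\mu^*(F)\le1-\rho^2.$$

Thus $\Delta\ge n(1-\rho^2)$. Finally, $H^2(\hat\mu,\mu^*)=2(1-\rho)\le2(1-\rho^2)$. □

### 5.4 Proof of Theorem 1

Let $\hat\mu\kappa$ be the image of $\hat\mu$ under the channel. Given $X_1,\dots,X_n$, the count $N_w$ of an observation $w$ is a sum of independent indicators, with mean $\bar N_w=n(\hat\mu\kappa)(w)$. If $\bar N_w>0$, then

$$E\big(\sqrt{N_w}-\sqrt{\bar N_w}\big)^2\le\operatorname{Var}(N_w)/\bar N_w\le1.$$

If $\bar N_w=0$, the left-hand side is zero. Hence $E\,H^2(\hat q,\hat\mu\kappa)\le|\mathcal W|/n$.

The channel does not increase $H$. The triangle inequality and Lemmas 2 and 3 therefore give

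$$E\min_{q\in\mathcal M(\theta)}H^2(\hat q,q)\le\frac{C_0}n,\qquad C_0:=2|\mathcal W|+\frac{2DT}{\beta^2}(1+\log2M).\tag{4}$$

Averaging over the seed preserves (4).

For each of the finitely many values of $\hat q$, choose a minimiser $q^*$ in (4), and let $\nu$ be the law of $q^*$. Given the observations, drawing $m$ of them without replacement differs from drawing with replacement by at most $2|\mathcal W|m/n$ in total variation (Diaconis & Freedman, 1980, Theorem 4). By (1), the distance in (ii) is then at most

$$\frac{2|\mathcal W|m}n+\sqrt m\,E\,H(\hat q,q^*)\le\big(2|\mathcal W|+\sqrt{C_0}\big)\sqrt{\frac mn}.$$

Both parts follow with $C:=(2|\mathcal W|+\sqrt{C_0})^2$. □

**Remark 1 (Limited communication)** Suppose that all the processes also receive a common message of $b$ bits, which may be any function of the sample and the seed. Each fixed value of the message defines an admissible process. A union bound multiplies the tail in Lemma 2 by $2^b$, so Theorem 1 holds with $C(1+b)$ in place of $C$. In particular, $o(n)$ bits of communication cannot keep $\hat q$ away from $\mathcal M(\theta)$. ◇

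## 6. Conclusions

For positive laws on finite spaces, inference about $\theta$ does not need the incompleteness processes to be IID. If we know what each process can see, and they do not interact, then dependence between units amounts to one hidden common cause and a constant factor in sample size. The same knowledge lets us discard completions that CIR retains, and the remaining ones can determine $\theta$.

Our results have limits. The constants are large: for $d$ binary variables, each with its own missingness process, our bound on $C$ is $2^{O(d)}\tau^{-2}$. We have not studied the complexity of optimising over the plausible completions. We have covered CAR processes only when they act unit by unit.

The main open problem is to remove (D2). With structural zeros, the copies of Section 5.1 may never display a complete unit rule, and we do not know whether a subsample of linear size still suffices. Another problem is to describe the frequencies that can be reached in the graphs for which Theorem 3 gives a negative answer.

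## Appendix A. Proof of Proposition 1

Let $Y^1\in\{-1,1\}$ always be shown. The process sees column 1. It hides $Y^2$ in every unit if the sum of that column is positive, and in no unit otherwise.

In a sample of size $m$, let $\xi$ be the sign of the sum of the values of $Y^1$. Let $I_a$, $I_0$ and $I_*$ indicate that all, none, and some but not all of the values of $Y^2$ are hidden. Put

$$\phi:=\xi\,(I_a-I_0)-3I_*.$$

Consider $q^{\otimes m}$ with $q\in\mathcal M(\theta)$. Then $E\xi=0$, and units are hidden independently with some probability $h$. If $h\ge1/2$, then $EI_0=(1-h)^m\le mh(1-h)^{m-1}\le EI_*$. Since $I_a=1-I_0-I_*$, it follows that

$$E[\xi(I_a-I_0)]=-2E[\xi I_0]-E[\xi I_*]\le3EI_*.$$

The case $h\le1/2$ is symmetric. So $E\phi\le0$ under every mixture over $\mathcal M(\theta)$.

Under $P_m$ we have $I_*=0$. Let $\Sigma$ and $\Sigma'$ be the sums of $Y^1$ inside and outside the subsample. They are independent and symmetric, and $\Sigma$ is odd while $\Sigma'$ is even. Therefore

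$$E\phi=E[\operatorname{sign}(\Sigma)\operatorname{sign}(\Sigma+\Sigma')]=P(|\Sigma'|<|\Sigma|).$$

The Paley–Zygmund inequality gives $P(|\Sigma|\ge\sqrt m/2)\ge3/16$. By Stirling's formula, $P(|\Sigma'|<z)\ge c_1\min\{1,z/\sqrt n\}$ for all positive odd $z$, with an absolute $c_1>0$. Hence $E\phi\ge(3c_1/32)\sqrt{m/n}$. Since $-3\le\phi\le1$, the claim follows. □

## Appendix B. Proofs of the Applications

*Proof of Theorem 2.* (i) Apply Theorem 1 to the channel that outputs $(Y,W)$, and let $C'$ be 16 times the resulting constant. By (1) and Markov's inequality, with probability at least $1-C'/(nr^2)$,

$$\|\hat p_{\mathbf Y}-\theta\otimes Q\|\le r/2\quad\text{for some }Q\in\mathcal Q.\tag{5}$$

Taking marginals gives $\|\hat\theta_{\mathbf Y}-\theta\|\le r/2$. So $\|\hat p_{\mathbf Y}-\hat\theta_{\mathbf Y}\otimes Q\|\le r$, as required.

(ii) The Dirichlet posterior has its mean within $O(1/n)$ of $\hat\theta_{\mathbf y}$, and its variances sum to at most $1/n$. Thus $P(g|\mathbf y)-g(\hat\theta_{\mathbf y})\to0$ uniformly in $\mathbf y$. It remains to locate the laws $\hat\theta_{\mathbf y}$ of the plausible completions. Note that $\|\hat q-q\|/r_n\to0$ in probability.

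If $\mathbf y$ is $r_n$-plausible, then $\|\hat\theta_{\mathbf y}Q-q\|\le r_n+\|\hat q-q\|$ for some $Q\in\mathcal Q$. By compactness of the simplex and of $\mathcal Q$, the largest distance from such a $\hat\theta_{\mathbf y}$ to $I(q)$ tends to zero in probability.

Conversely, take $\theta'\in I(q)$ and $Q\in\mathcal Q$ with $\theta'Q=q$. Complete the units with observation $w$ in the proportions given by the conditional law of $Y$ given $w$ under $\theta'\otimes Q$, rounding each count by less than one. This completion satisfies

$$\|\hat p_{\mathbf y}-\theta'\otimes Q\|\le e_n:=\|\hat q-q\|+T|\mathcal W|/n.$$

So $\hat\theta_{\mathbf y}$ is within $e_n$ of $\theta'$, and $\mathbf y$ is $2e_n$-plausible. Since $2e_n\le r_n$ with probability tending to one, the result follows. □

*Proof of Proposition 2.* We work on the event (5), and assume the condition on the complete cases. We may suppose that $r<\eta/2$, since otherwise $c\ge4/\eta$ suffices.

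Let $\theta':=\hat\theta_{\mathbf y}$ for an $r$-plausible $\mathbf y$. Then both $\theta Q$ and $\theta'Q'$ are within $r$ of $\hat q$, for some $Q,Q'\in\mathcal Q$.

Under any kernel in $\mathcal Q$, the probability that $Y^1,\dots,Y^j$ are all shown depends only on their own values. Consider the observable event that they are shown with values $y^{\le j}:=(y^1,\dots,y^j)$. The law of $Y^0$ given this event is $\theta(\cdot|y^{\le j})$ under $\theta Q$, and $\theta'(\cdot|y^{\le j})$ under $\theta'Q'$. The event has probability at least $\eta/2$ under both. Therefore

$$\|\theta(\cdot|y^{\le j})-\theta'(\cdot|y^{\le j})\|=O(r/\eta),\qquad j=0,\dots,k.\tag{6}$$

Both $\theta$ and $\theta'$ satisfy the identity

$$\theta(\cdot|y^{\le j-1})=\sum_{y^j}\theta(y^j|y^{\le j-1})\,\theta(\cdot|y^{\le j}).$$

Subtracting the two identities and using (6),

$$\Big\|\sum_{y^j}\big(\theta(y^j|y^{\le j-1})-\theta'(y^j|y^{\le j-1})\big)\,\theta(\cdot|y^{\le j})\Big\|=O(r/\eta).$$

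By (2), each coefficient in this sum is $O(r)$, with a constant that depends on $\theta$ and $\eta$. The chain rule, together with (6) for $j=k$, completes the proof. □

*Proof of Theorem 3.* Suppose that $S_l\subseteq S_j$ for every arrow. By induction along the arrows, the decisions of each process $j$ are a function of the seed and of the columns in $S_j$. The same argument applies to unit rules. The arrows therefore change neither class of processes, and Theorem 1 applies.

Otherwise, take an arrow $l\to j$ and a variable $s\in S_l\setminus S_j$. Let the variables be independent and binary, with $\theta(Y^s=1)=1/3$ and the others fair. Write $A^l=1$ and $A^j=1$ for hiding. With indices taken modulo $n$, set

$$A^l_i:=Y^s_{i+1},\qquad A^j_i:=A^l_{i-1}=Y^s_i,$$

and let the other processes hide nothing. Each $W_i$ is a fixed function of $(Y_i,Y_{i+1})$. So $\hat q$ converges in probability to the law $q$ of the observation when $A^j=Y^s$, and $A^l$ is independent of $Y$ with $P(A^l=1)=1/3$. In particular, $q(A^l=0,A^j=1)=2/9$.

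Suppose that a mixture of unit rules produces $q$ from $\theta$. The other processes then never hide. We claim that, almost surely,

$$A^l=0\ \Rightarrow\ A^j=Y^s.\tag{7}$$

If $s\ne j$, then $Y^s$ is visible whenever $A^l=0$, and (7) can be read from $q$. If $s=j$, then $Y^s$ is shown only with value 0, and it is shown with probability $2/3=\theta(Y^s=0)$. So $A^j=Y^s$ almost surely in this case as well.

Fix a unit rule of positive weight and values for the variables other than $Y^s$. If $A^l=0$ for both values of $Y^s$, then process $j$ receives the same input in both cases. As $\theta$ is positive, this contradicts (7).

Put $h_b:=P(A^l=1|Y^s=b)$. Since $Y^s$ is independent of the other variables, we have shown that $h_0+h_1\ge1$. But $q$ requires $2h_0/3+h_1/3=1/3$. Hence $h_0=0$ and $h_1=1$, that is, $A^l=Y^s$. By (7), the event $\{A^l=0,A^j=1\}$ then has probability zero, a contradiction.

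Thus $q\notin\mathcal M(\theta)$. This set is closed and convex, so part (i) of Theorem 1 fails, and part (ii) fails already for $m=1$. □
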